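# Urn Logging for Unbiased Offline Evaluation of Bandit Algorithms with Short-lived Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The replay method turns $L$ uniformly logged events on $K$ news articles into an unbiased run of a bandit algorithm of length about $L/K$. Articles expire, so further logging supplies more short runs and no longer ones. We ask whether the uniformly random bucket is the right way to collect such a log.

For context-free and per-segment algorithms it is not. If articles are displayed by a Pólya urn, every algorithm can be simulated exactly for $T\le L$ trials with probability at least $(1-T/L)^{K-1}$. Under uniform logging this probability is exponentially small in $T$ once $T\ge2L/K$. For all $K$, $L$ and $T$, no logging policy, adaptive or not, beats the urn by more than a factor of $e$, and this constant is sharp.

With $M$ article pools and real-valued payoffs, the longest horizon that any method can evaluate is asymptotically $L(1-M^{-1/(K-1)})$, and the urn attains it. We also determine how the cost grows with the number of contexts.

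## 1. Introduction

A news recommender has only a few hours to learn about an article. How well a learning algorithm does therefore depends on how many visits it receives in that time. An algorithm that explores heavily may lose at five thousand visits and win at twenty thousand.

Li, Chu, Langford and Wang [7] showed how to evaluate such algorithms offline. A small bucket of users is shown articles uniformly at random, and the *replay* evaluator keeps the logged events on which the algorithm agrees with the log. The retained history has exactly the online distribution. However, it has only a $1/K$ share of the bucket's traffic. Logging for another month does not lengthen it, because next month's events concern other articles.

Most attempts to repair this keep the log and change the evaluator. We ask about the log. *Given $L$ visits per article pool, and no knowledge of the algorithms to be tested, how should the articles be displayed?* Independent uniform choices look ideal, and [7] describes them that way.

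We give three results.

1. Showing each article with probability proportional to one plus its number of past displays permits exact simulation far beyond $L/K$ trials. The expected payoff in the bucket does not change.
2. This one policy is optimal within a factor of $e$ at every horizon, even against adaptive logging policies designed for that horizon.
3. For real-valued payoffs, allowing bias does not help. We find the asymptotic minimax error over all logging policies and all estimators.

**Related Work.** Nicol, Mary and Preux [12] named the problem *time acceleration* and argued that more data cannot remove it. Their bootstrap remedy has guarantees for fixed policies. We confirm their argument for uniform logs and show that it fails for other logs. Dudík et al. [2] lengthen replay by accepting some bias. Praharaj et al. [13] obtain confidence intervals from a fitted simulator as the log from one environment grows. Douglas et al. [1] design logging policies for static targets. For populations of coins, polynomial methods extract more from many short samples than any one sample reveals [16, 18], but do not give exact simulations. We know of no earlier optimal logging design for evaluating unknown learning algorithms.

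Our evaluator is the queue method of Mandel et al. [9, 10]. What is new is the log it runs on and the optimality theory. The urn's count distribution is classical [3]. Randomizing treatment shares between groups appears in experiments with interference [4], and weighting by survival probabilities is a standard debiasing device [14]. Lemma 4 uses a random ordering in the manner of Lubell [8], and its hard distribution was suggested by the optimal input of the exponential-noise channel [17]. The lower bounds for biased estimators use secret sharing [11, 15].

## 2. Bandit Problems with Short-lived Arms

### 2.1 Notation

Time is divided into $M$ *epochs*, each with its own pool of $K\ge2$ arms. An *environment* $D$ gives each arm a payoff distribution on $[0,1]$, from which its pulls are drawn independently. In a *click environment* all payoffs are $0$ or $1$. The environments $D_1,\dots,D_M$ of the epochs are arbitrary and unknown. Contexts are added in Section 4.2.

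A bandit algorithm $\mathsf A$ starts afresh in each epoch and is to serve $T$ visits. We want its per-trial payoff
$$
\bar g=\frac1M\sum_{j=1}^M g_{\mathsf A}(D_j),\qquad g_{\mathsf A}(D)=\frac1T\,\mathbf E_D\sum_{t=1}^Tr_t .
$$

A *logger* pulls $L$ arms per epoch and records the payoffs. It may randomize and may use everything it has seen. It knows $K,L,M$ and $T$, but not $\mathsf A$.

Let $\mathcal C_t$ be the set of vectors of $K$ nonnegative integers with sum $t$. An epoch's log has a count vector $\ell\in\mathcal C_L$. We say that it *covers* $N\in\mathcal C_t$ if $N\le\ell$ coordinatewise.

An *evaluator* receives $\mathsf A$, $T$ and one epoch's log. It either fails or returns a history of length $T$. It is *exact* if, in every environment under consideration,
$$
\Pr(\text{it returns }h)=\Pr(\text{it does not fail})\cdot\Pr\nolimits_{\mathsf A,D}(h)
$$
as measures on histories. Its *yield* $y_T$ is the infimum of its success probability over algorithms and environments.

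### 2.2 Existing Evaluators

Replay on a uniform log [5, 6, 7] is exact, with yield
$$
b_T=\Pr\big(\mathrm{Binomial}(L,1/K)\ge T\big).
$$

The queue method [9] sorts the logged payoffs by arm and answers each pull from the corresponding queue.

> **Algorithm 1: Queue_Evaluator.**
> 1. For each arm, place its logged payoffs in a queue, in order.
> 2. Ask $\mathsf A$ for an arm. If that arm's queue is empty, stop.
> 3. Otherwise remove the first payoff, give it to $\mathsf A$, and return to step 2.

Let $\tau$ be the number of trials completed. The evaluator succeeds at horizon $T$ if $\tau\ge T$. On a uniform log it is not exact.

**Example 1.** Let $K=L=T=2$. The algorithm pulls arm 1, repeats it after a click, and otherwise switches. A uniform log covers $(2,0)$ with probability $1/4$ and $(1,1)$ with probability $1/2$. If arm 1 has click rate $p$, completed runs begin with a click with probability $p/(2-p)$.

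## 3. Unbiased Evaluation from Urn Logs

### 3.1 An Urn Logger

The bias in Example 1 would vanish if all three count vectors were equally likely. The following logger arranges this for every $K$ and $L$.

> **Algorithm 2: Urn_Logger (one epoch).**
> 1. Set $n_a=0$ for every arm $a$.
> 2. For $i=0,\dots,L-1$, display arm $a$ with probability $(n_a+1)/(i+K)$, record the payoff, and increase $n_a$ by one.

Equivalently, each article receives an independent standard exponential weight at the start of the epoch and is displayed in proportion to that weight. By symmetry, each visitor sees a uniformly distributed article.

For $0\le t\le L$ define
$$
q_t=q(L,t)=\frac{\binom{L-t+K-1}{K-1}}{\binom{L+K-1}{K-1}}=\prod_{i=1}^{K-1}\Big(1-\frac t{L+i}\Big),
$$
and put $q_t=0$ for $t>L$. For $t\le L$,
$$
\Big(1-\frac tL\Big)^{K-1}\le q_t\le\Big(1-\frac t{L+K}\Big)^{K-1}.\tag{1}
$$

**Theorem 2.** *For every algorithm and environment, Algorithm 1 on an urn log produces the first $\tau$ trials of a run with the online distribution, where $\tau$ is independent of that run. Moreover, $\Pr(\tau\ge t)=q_t$ and $\mathbf E\tau=L/K$. In particular, the evaluator is exact and has yield $q_T$.*

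The average run is as long as under replay. But replay's length concentrates at $L/K$, whereas the urn sometimes gives a much longer run, and the long runs are a fair sample of online behavior.

*Proof.* A sequence of displays with counts $\ell$ has probability $(K-1)!\prod_a\ell_a!/(L+K-1)!$. There are $L!/\prod_a\ell_a!$ such sequences. Hence $\ell$ is uniform on $\mathcal C_L$.

Give each arm an infinite stack of independent payoffs, of which the log shows the first $\ell_a$. The urn ignores payoffs, so $\ell$ is independent of the stacks. Running $\mathsf A$ on the infinite stacks gives a run $H$ with the online distribution.

Let $N\in\mathcal C_t$ count the pulls in the first $t$ trials of $H$. Then $\tau\ge t$ exactly when $\ell\ge N$. The map $\ell\mapsto\ell-N$ is a bijection from these vectors to $\mathcal C_{L-t}$. Therefore $\Pr(\tau\ge t\mid H)=q_t$, whatever $H$ is.

The law of $\tau$ thus does not depend on $\mathsf A$. For the algorithm that always pulls arm 1 we have $\tau=\ell_1$, which has mean $L/K$. ∎

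### 3.2 Optimality Result

**Theorem 3.** *For every logger and every evaluator that is exact on click environments,*
$$
y_T\le e\,q_T\quad\text{for all }T\ge1,\qquad\text{and}\qquad\sum_{T\ge1}y_T\le L/K .
$$
*No smaller constant can replace $e$. For the uniform logger, $y_T\le b_T$.*

Thus replay is the best exact evaluator for a uniform log, and any improvement has to come from the logger. The urn attains the second bound with equality. So no logger can improve on it at one horizon without losing at another.

The main step is a covering inequality.

**Lemma 4.** *For every $t\ge1$ there is a distribution $\mu$ on $\mathcal C_t$ such that $\mu\{N:N\le\ell\}\le e\,q_t$ for all $\ell\in\mathcal C_L$.*

*Proof.* The case $t>L$ is trivial, so let $U=L-t\ge0$. If $N\in\mathcal C_t$ has $k$ nonzero coordinates, give it weight $w(N)=1/\binom{U+k}{k}$. Let $Z$ be the total weight and $\mu=w/Z$.

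*Total weight.* There are $\binom Kk\binom{t-1}{k-1}$ vectors with $k$ nonzero coordinates, and
$$
\binom Kk\Big/\binom{U+k}k=\binom{U+K}{K-k}\Big/\binom{U+K}K .
$$
Vandermonde's identity gives
$$
Z=\frac{\sum_k\binom{t-1}{k-1}\binom{U+K}{K-k}}{\binom{U+K}K}
=\frac{\binom{L+K-1}{K-1}}{\binom{U+K}K}=\frac K{(U+K)\,q_t}.\tag{2}
$$

*Covered weight as a hitting probability.* Fix $\ell$, and draw $K$ rows of boxes with $\ell_a$ boxes in row $a$. Call the $L$ boxes in uniformly random order. When a called box is still present, delete it and all boxes to its right.

Let $N\le\ell$ have $k$ nonzero coordinates. The row lengths equal $\ell-N$ at some time exactly when the $k$ boxes at positions $\ell_a-N_a+1$, for $N_a>0$, are all called before any of the $U$ boxes of the shape $\ell-N$. This has probability $w(N)$. Two different shapes of the same size cannot both occur. Hence
$$
\sum_{N\in\mathcal C_t,\ N\le\ell}w(N)=\Pr(\text{exactly }U\text{ boxes remain at some time}).\tag{3}
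$$

*Bounding the hitting probability.* The successive shapes form a Markov chain, in which the next cut is at a uniformly random remaining box. From a shape with $X>U$ boxes, exactly $i$ boxes are deleted with probability
$$
\#\{\text{rows of length at least }i\}/X .
$$
This is nonincreasing in $i$ and is at most $\varepsilon=K/(U+1)$.

Let $v_h$ be the largest probability of hitting size $U$ from any shape with $K$ rows and $U+h$ boxes. Thus $v_0=1$. Put $s_h=v_0+\dots+v_{h-1}$. For $h\ge1$,
$$
v_h\le\varepsilon s_h,\qquad v_h\le\max\{v_1,\dots,v_{h-1},\,s_h/h\}.\tag{4}
$$
The first inequality follows from the bound $\varepsilon$ on each jump probability. For the second, a nonincreasing distribution is a mixture of uniform distributions on sets $\{1,\dots,i\}$. A component with $i<h$ contributes at most an average of some of $v_1,\dots,v_{h-1}$. A component with $i\ge h$ contributes at most $s_h/i$.

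We claim that $v_h\le V:=e\varepsilon/(1+\varepsilon)$ for all $h\ge1$. The first inequality in (4) gives $s_h\le(1+\varepsilon)^{h-1}$. With $m=\lfloor1/\varepsilon\rfloor$, it follows that
$$
v_h\le\varepsilon(1+\varepsilon)^{1/\varepsilon-1}\le V\qquad(1\le h\le m).
$$
Since $m+1-1/\varepsilon\in(0,1]$, Bernoulli's inequality gives
$$
s_{m+1}\le(1+\varepsilon)^{1/\varepsilon-1}(1+\varepsilon)^{m+1-1/\varepsilon}
\le\frac e{1+\varepsilon}\,(m+1)\varepsilon=(m+1)V .
$$
Now induct on $h\ge m+1$. If $s_h\le hV$, the second inequality in (4) gives $v_h\le V$, and then $s_{h+1}\le(h+1)V$. This proves the claim.

So (3) is at most $V=eK/(U+K+1)$. Dividing by (2) proves the lemma. ∎

*Proof of Theorem 3.* For $N\in\mathcal C_T$, let $\mathsf A_N$ pull each arm $a$ exactly $N_a$ times in a fixed order. Let $\Pr_1$ refer to the environment in which every click rate is $1$. There, an exact evaluator can return only the history $h$ consisting entirely of clicks.

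We claim that it can do so only from a log that covers $N$. Suppose a log $z$ with $\Pr_1(z)>0$ and $\ell_a<N_a$ leads to $h$ with probability $c>0$. Lower the click rate of arm $a$ to $p$. Even for an adaptive logger, $z$ now has probability $\Pr_1(z)p^{\ell_a}$. Exactness requires
$$
c\Pr\nolimits_1(z)\,p^{\ell_a}\le\Pr(\text{return }h)\le p^{N_a},
$$
which is false for small $p$. Therefore
$$
y_T\le\Pr\nolimits_1(\ell\ge N)\qquad\text{for every }N\in\mathcal C_T.\tag{5}
$$

Averaging (5) over the distribution of Lemma 4 gives $y_T\le eq_T$. Putting all of $N$ on one arm gives $y_T\le\Pr_1(\ell_a\ge T)$ for each $a$. For the uniform logger this is $b_T$. In general, summing over $T$ and averaging over $a$ gives $\sum_Ty_T\le L/K$.

Finally, let $L=KT$. Displaying each arm $T$ times gives Algorithm 1 yield $1$. Meanwhile $q_T\to(1-1/K)^{K-1}$ as $T\to\infty$, and this tends to $1/e$ as $K\to\infty$. ∎

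### 3.3 Sample Complexity Result

Exact histories are more than we need to estimate $\bar g$. An estimator might accept some bias, fit a model, or combine epochs. To cover all such methods, define for each logger
$$
\mathrm{Err}=\sup_{\mathsf A}\ \inf_{\hat g}\ \sup_{D_1,\dots,D_M}\mathbf E|\hat g-\bar g|,
$$
where $\hat g$ is any function of the whole log.

On an urn log, run Algorithm 1 once per epoch. Let $r_{j,s}$ be the payoffs in epoch $j$, and let $\tau_j$ be their number. For a cutoff $1\le t\le\min\{T,L\}$, set
$$
\hat g_t=\frac1{MT}\sum_{j=1}^M\ \sum_{s\le\min\{t,\tau_j\}}\frac{r_{j,s}}{q_s}+\frac{T-t}{2T}.
$$

**Theorem 5.** *On an urn log, $\hat g_T$ is unbiased when $T\le L$, and for every cutoff $t$,*
$$
\mathbf E|\hat g_t-\bar g|\le\frac{T-t}{2T}+\sqrt{\frac{\bar g}{Mq_t}}.\tag{6}
$$
*For every logger and every $1\le t\le T$,*
$$
\mathrm{Err}\ge\frac{T-t}{2T}\,(1-eMq_t).\tag{7}
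$$
*For the uniform logger, (7) also holds with $b_t$ in place of $eq_t$.*

The quantity $Mq_t$ is the expected number of urn runs that reach trial $t$. When it is large, the first $t$ trials can be evaluated. When it is small, no method can do appreciably better in the worst case than guessing the payoff of the remaining trials.

*Proof.* By Theorem 2, $r_{j,s}\mathbf 1\{\tau_j\ge s\}/q_s$ has mean $\mathbf E_{D_j}r_s$ and second moment at most $\mathbf E_{D_j}r_s/q_t$ for $s\le t$. By Cauchy–Schwarz, the sum over $s\le t$, divided by $T$, has second moment at most $g_{\mathsf A}(D_j)/q_t$. Epochs are independent, so $\operatorname{Var}\hat g_t\le\bar g/(Mq_t)$. The last $T-t$ expected payoffs are each replaced by $1/2$, which costs a bias of at most $(T-t)/(2T)$. This proves (6) and the unbiasedness claim.

For (7), we hide a bit that can be read only by covering a particular $N$. Short of covering $N$, the logger must also be unable to learn what $N$ is.

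*Environments.* Fix a large finite field $\mathbb F$ and a small $\eta>0$. For every arm $a$ and every $1\le n\le t$, choose an independent uniform polynomial $f_{a,n}$ over $\mathbb F$ of degree less than $n$. A pull of $a$ draws a uniform $u\in\mathbb F\setminus\{0\}$ and encodes
$$
(u,f_{a,1}(u),\dots,f_{a,t}(u))
$$
by a fixed injection into a number $z\in[0,\eta]$. Arm 1 pays $1-z$, and the other arms pay $z$.

Drawing the polynomials independently in each epoch defines the *reference world*. For $N\in\mathcal C_t$ and $\sigma\in\{0,1\}$, *world* $(N,\sigma)$ conditions every epoch on
$$
\sum_{a:N_a>0}f_{a,N_a}(0)=\sigma.\tag{8}
$$

*The algorithm.* It pulls each arm $a$ exactly $N_a$ times and computes the sum in (8) by interpolation. For the remaining trials it plays arm 1 if it finds the value $1$, and arm 2 otherwise. Interpolation can fail only if a point $u$ repeats.

Hence, for every environment sequence in world $(N,\sigma)$, the value $\bar g$ is within $\eta'=2\eta+t^2/(|\mathbb F|-1)$ of $(N_1+\sigma(T-t))/T$.

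*The log.* Fix a complete log in which no epoch covers $N$. Its probability is a product of the logger's choice probabilities, the probabilities of the points $u$, and the probabilities that each epoch's polynomials take the recorded values. Only the last factors can depend on the world.

In each epoch, some $f_{a,N_a}$ has been evaluated at fewer than $N_a$ nonzero points. In the reference world, its value at $0$ is uniform and independent of those evaluations and of all other polynomials. Conditioning on (8) therefore changes none of the factors.

So this log has the same probability in the reference world and in both worlds $(N,\sigma)$. The total variation distance $\delta_N$ between the logs of the latter two satisfies
$$
\delta_N\le\Pr\nolimits_{\rm ref}(\text{some epoch covers }N).
$$
The reference world does not depend on $N$. By Lemma 4 and a union bound, some $N$ has $\delta_N\le eMq_t$. For the uniform logger, $N=(t,0,\dots,0)$ has $\delta_N\le Mb_t$.

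The expected errors of any estimator in the two worlds sum to at least $\big((T-t)/T-2\eta'\big)(1-\delta_N)$. Letting $\eta'\to0$ completes the proof. ∎

**Corollary 6.** *Let $M\to\infty$ and $L/K\to\infty$, with $K$ and $T$ otherwise arbitrary, and put*
$$
T^*=L\big(1-M^{-1/(K-1)}\big).
$$
*The infimum of $\mathrm{Err}$ over all loggers is $\frac12(1-T^*/T)_++o(1)$, and the urn achieves this value. If also $\ln M=o(L/K)$, the uniform logger has $\mathrm{Err}=\frac12(1-L/(KT))_++o(1)$.*

When $\ln M=o(K)$, we have $T^*\sim(L/K)\ln M$. For fixed $K$, we have $T^*/L\to1$, so the whole factor of $K$ lost by replay is eventually recovered.

*Proof.* For $M\ge3$ we have $T^*\ge L/K\to\infty$, so rounding is negligible. Fix $\eta\in(0,1)$. By (1) and Bernoulli's inequality,
$$
Mq_t\ge M^{\eta}\ \text{ if }t\le(1-\eta)T^*,\qquad
Mq_t\le M^{-\eta}\ \text{ if }t\ge(1+\eta)(1+K/L)T^*.
$$
Apply (6) with the largest $t\le T$ in the first range. Apply (7) with the smallest $t$ in the second range, or use $\mathrm{Err}\ge0$ if that $t$ exceeds $T$. Then let $\eta\to0$.

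For the uniform logger, the proof of (6) applies to replay with $b_s$ in place of $q_s$. Chernoff's bound gives $b_t\to1$ for $t\le(1-\eta)L/K$ and $Mb_t\to0$ for $t\ge(1+\eta)L/K$. The same argument finishes the proof. ∎

The lower bound (7) uses real-valued payoffs. The Appendix shows that, for horizons up to $L$, the order $(L/K)\ln M$ cannot be beaten with clicks either.

## 4. Case Study

We now apply the results to the setting of [7]. The figures below are computed from the formulas and are not measurements.

### 4.1 A Pool of Twenty Articles

The Today Module in [7] has about $K=20$ articles. Its random bucket receives on the order of $L=10^5$ visits between hourly refreshes. Theorems 2 and 3, with Chernoff's bound for $b_T$, give the following yields.

| Horizon $T$ | Uniform log, best exact evaluator | Urn log | Upper bound for any logger |
|---|---|---|---|
| 5,000 | about 0.5 | 0.377 | 1 |
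| 10,000 | below $10^{-890}$ | 0.135 | 0.368 |
| 20,000 | below $10^{-6000}$ | 0.014 | 0.040 |

About one pool in seven gives an exact run at twice the replay horizon. About one in seventy gives an exact run at four times that horizon.

### 4.2 Contexts

Two kinds of contextual algorithm are already covered.

- An algorithm that learns separately in each user segment, like SEMP in [7], can be evaluated one segment at a time.
- An algorithm that selects one of $K$ contextual policies before each visit can be evaluated by treating the policies as arms. The queues then hold whole events, and the proof of Theorem 2 is unchanged.

Now let the algorithm see one of $S$ segments at each visit and share information across segments arbitrarily. Fix the sequences of logged and live segments, with $L_x$ logged and $T_x$ live visits from segment $x$.

**Theorem 7.** *With an independent urn and separate queues for each segment, the queue method is exact and has yield $\prod_xq(L_x,T_x)$. For any logger, an evaluator that is exact on click environments has yield at most $\prod_x\min\{1,e\,q(L_x,T_x)\}$.*

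By (1), if $T_x\ge c(L_x+K)/(K-1)$ in every segment for some $c>1$, the yield is at most $e^{-(c-1)S}$. With many well-populated segments and unrestricted algorithms, the replay horizon is therefore a real barrier for every logger.

*Proof.* Use one stack for each pair of a segment and an arm. Given the online run, the urns cover its counts independently, with probabilities $q(L_x,T_x)$. This proves the first claim.

The proof of (5) applies with these pairs in place of arms. Average (5) over the product of the distributions that Lemma 4 provides for the segments. For each fixed log, the probability of being covered factors over segments, which gives the second claim. ∎

If segments are i.i.d. from an unknown distribution and $T\le L$, use the first $T$ logged segments as the live sequence. Score a failed run as zero, and divide the payoff of a completed run by $\prod_xq(L_x,T_x)$. Conditioning on the segments shows that this estimate is unbiased.

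### 4.3 Variable Arm Sets

In practice articles enter and leave one at a time. Suppose each article's payoff distribution is constant during its life, and the size of the bucket may vary. Give each new article an independent quota $\ell_a$ of displays, with $\Pr(\ell_a\ge n)=\rho^n$.

Any $t$ pulls are then covered with probability $\prod_a\rho^{N_a}=\rho^t$. By the proof of Theorem 2, the queue method is exact for every fixed schedule of available arms, with yield $\rho^T$.

## 5. Conclusions and Future Work

No logger can guarantee exact runs of average length more than $L/K$, but the logger does control how that length is distributed. When arms are short-lived, the rare long runs determine which horizons can be evaluated. A Pólya urn produces them without selection bias, and within a factor of $e$ of the best possible frequency.

Our optimality statements concern the worst-case algorithm. Narrower classes, such as low-regret algorithms or linear models on continuous features, may admit better designs. For biased estimators restricted to clicks, we obtain the optimal horizon only up to a constant and only up to $L$. We claim no advantage over uniform logging in that case. Testing the urn on live traffic, where click rates drift during an article's life, also remains to be done.

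## Appendix

**Theorem 8.** *There is an absolute constant $C$ with the following property. Suppose $L\ge K$, $M\ge2$ and $C(L/K)\ln M\le T\le L$. Then every logger has $\mathrm{Err}\ge1/3$, even when only click environments are allowed.*

*Proof.* Put $k=\max\{20,\lceil\ln(20M)\rceil\}$ and $n=\lfloor T/(10k)\rfloor$. The hypotheses force $K\ge C\ln M$. By taking $C$ large we ensure that $k\le K/2\le K-2$, and that $n$ is as large a multiple of $L/K$ as we wish.

*A code.* There are a subspace $W\subset\mathbb F_2^k$ and a vector $v\notin W$ such that all words of $v+W$, and all nonzero words of $W^\perp$, have weight above $k/20$. To see this, choose $W$ of dimension $\lfloor k/2\rfloor$ and $v\notin W$ uniformly at random. At most $2^{0.29k}$ words have weight at most $k/20$, so the expected number of violations is at most
$$
\big(2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}\big)\,2^{0.29k}/(2^k-1)<1 .
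$$
By the condition on $W^\perp$, any set of at most $k/20$ coordinates of a uniform word from either coset is uniformly distributed.

*Environments.* Arms $K-1$ and $K$ have click rates $0$ and $1$. Every other arm $a$ carries a bit $\beta_a$ and has click rate $\frac12+3(-1)^{\beta_a}/\sqrt n$.

In the reference world, all bits are independent and uniform. For an ordered $k$-tuple $J$ of distinct arms carrying bits, world $(J,\sigma)$ instead draws the bits on $J$ uniformly from $\sigma v+W$. Epochs are independent.

*The algorithm.* It pulls each arm in $J$ exactly $n$ times, estimates the bits by majority, and takes the nearer coset as its estimate of $\sigma$. It then plays the arm whose click rate equals that estimate.

Each bit is wrong with probability at most $e^{-18}$, by Hoeffding's inequality. By Markov's inequality, more than $k/40$ bits are wrong with probability below $0.01$. Thus $\bar g\ge0.89$ when $\sigma=1$, and $\bar g\le0.11$ when $\sigma=0$.

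*The log.* Fix $\gamma>0$ with $2(2\gamma)^{1/40}\le e^{-1}$, and let $n_0=\lceil L/(\gamma K)\rceil$. Let $\delta$ be the total variation distance between the two possible laws of an arm's first $n_0$ payoffs. Pinsker's inequality gives $\delta=O(\sqrt{n_0/n})$, so $\delta\le\gamma$ for large $C$.

We can generate these $n_0$ payoffs as follows. With probability $1-\delta$, draw them from the common part of the two laws without reading the bit. Otherwise the arm *leaks*: read the bit and draw from the remaining part of its law. Also read the bit if the logger pulls the arm more than $n_0$ times, in which case call the arm *heavy*. At most $\gamma K$ arms are heavy in an epoch. This procedure gives the correct law of the log for every assignment of bits, and it does not refer to $J$.

An execution that reads at most $k/20$ bits of $J$ in every epoch has the same probability in the reference world and in both worlds $(J,\sigma)$.

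Now choose $J$ uniformly, independently of an execution in the reference world. In a given epoch, more than $k/40$ arms of $J$ leak with probability at most $2^k\gamma^{k/40}\le e^{-k}$. More than $k/40$ are heavy with probability at most $2^k(2\gamma)^{k/40}\le e^{-k}$.

For some $J$, the logs in worlds $(J,0)$ and $(J,1)$ are therefore within total variation distance $2Me^{-k}\le0.1$. In one of these worlds, any estimator has expected error at least $0.39\cdot0.9>1/3$. ∎
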